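# Least-overshoot sliding mode control of arbitrary order with bounded input

Claude

*Autonomous unpublished manuscript*

*Abstract:* A chain of $n\ge2$ integrators is considered, with a bounded matched disturbance, an uncertain positive input gain, and a fixed input bound that dominates the disturbance by any margin. The side from which the error should approach zero is given. Two bounded memoryless state feedbacks are constructed, with parameters independent of the initial state. Each makes the system globally finite-time stable and guarantees, from every initial state, the least overshoot that any controller can guarantee. The first is a relay in closed form. The second is smooth outside the origin and is defined through a convex variational problem. From every state where overshoot can be avoided, it settles within a prescribed factor $1+\varepsilon$ of the best worst-case non-overshooting time. After a small shift of the set point, both laws retain the least overshoot under smoothing, or under sampled output feedback with bounded noise, at the price of a small residual error.

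**Nomenclature**

| Symbol | Meaning |
|---|---|
| $x=(e,\dot e,\dots,e^{(n-1)})$, $x_0$ | error state and its initial value |
| $U$, $L$ | input bound and disturbance bound |
| $b_1$, $b_2$ | bounds of the input gain |
| $a=b_1U-L$, $\bar a=b_2U+L$ | guaranteed and largest net input |
| $h(x)$, $\mu(x)$ | braking margin and unavoidable overshoot |
| $K$ | set of states from which overshoot can be avoided |
| $T(x)$ | least worst-case settling time without overshoot |
| $\Delta_\lambda$, $r(x)$ | dilation and homogeneous norm |
| $\sigma_1,\dots,\sigma_n$ | sliding functions |

## 1 Introduction

This paper studies stabilization without overshoot when the actuator limit is fixed and a bounded disturbance is present. The problem arises whenever the target lies on the boundary of the safe region, as in landing or docking.

Wang and Mao [1, Theorem 3.1] treat the disturbed double integrator by two successive sliding modes, and state global exponential convergence without overshoot under bounded gains. The gains of the second mode are computed from the state at the switching instant. With a gain bound fixed in advance, however, no controller avoids overshoot from all states, because a fast approach cannot be stopped in time (Example 4.1). The strongest possible global property is that one feedback avoids overshoot whenever this can be done, and minimizes it otherwise.

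For higher orders, Krstic and Bement [2] obtained non-overshooting tracking by backstepping, with gains chosen from the initial state. The closest results are those of Polyakov and Krstic [3, 4, 5]. Their homogeneous feedbacks give finite-time convergence at any order and reject matched disturbances. Overshoot is excluded on an invariant cone, and the gains, hence the input bound, are tuned so that this cone contains the initial state. Under measurement noise, the violation is bounded by an input-to-state estimate. Ruderman and Efimov [6, 7] gave a second-order non-overshooting sliding mode and a regularization of it. Its damping is inversely proportional to the error, so it has no uniform input bound.

Input limits are treated directly by the safety filters of Doeser et al. [8] for orders up to four, and of Fisher and Annaswamy [9] for any order. These results concern invariance, and do not address convergence to a point on the constraint. Dinuzzo and Ferrara [10] designed sliding modes with optimal reaching time, but without an overshoot constraint. The two objectives already conflict at order three (Example 4.2).

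The contributions are as follows. They hold for the integrator chain (1) of any order $n\ge2$, with a given side of approach, under the necessary condition $b_1U>L$.

1. A relay feedback gives global finite-time stability and the least worst-case overshoot from every initial state (Theorem 3.1). Its non-overshooting set contains the set guaranteed by any other controller with the same input bound.
2. A feedback that is smooth outside the origin has the same properties. On the whole non-overshooting set, including its boundary, it is time-optimal up to a factor $1+\varepsilon$ (Theorem 3.2). This factor cannot be replaced by $1$ for such feedbacks (Proposition 3.1).
3. The least overshoot is retained exactly under smoothing, sampling and bounded measurement noise, with convergence to a small neighborhood of the origin (Theorems 5.1 and 5.2).

Several tools come from earlier work. Safety margins defined by a braking maneuver are standard; see [8, 11]. The positive cascade of sliding functions follows [2, 3]. Defining a Lyapunov function implicitly by a time horizon is Korobov's method [12]. Convex homogeneous value functions are used for unconstrained finite-time stabilization in [13]. Quasi-continuous control, and the use of homogeneity to estimate accuracy under noise, are due to Levant [14, 15].

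## 2 Problem description and analysis

*2.1 Error system*

Let $n\ge2$ and consider

$$
\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=v=b(t)u+d(t), \tag{1}
$$

where $b,d$ are unknown and measurable, and

$$
|u|\le U,\qquad 0<b_1\le b\le b_2,\qquad |d|\le L,\qquad a=b_1U-L>0 .
$$

We write (1) as $\dot x=Ax+Bv$ and put $E=(1,0,\dots,0)^\top$. Always $|v|\le\bar a$. The input $U$ gives $v\ge a$, and the input $-U$ gives $v\le-a$. The condition $a>0$ is necessary for stabilization, since otherwise $b=b_1$, $d=-L$ prevents $x_n$ from increasing. The setting of [1] is $n=2$, $b=1$.

The error should stay on the side $x_1\ge0$, and the *overshoot* is $\sup_{t\ge0}\max\{0,-x_1(t)\}$. A *motion* is any solution of $\dot x=Ax+Bv$ with measurable $|v|\le\bar a$.

For a feedback $\kappa:\mathbb R^n\to[-U,U]$, let

$$
\mathcal K(x)=\bigcap_{\eta>0}\overline{\operatorname{conv}}\,\{\kappa(y):|y-x|<\eta\}.
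$$

A *closed-loop solution* is a motion with $v(t)\in[b_1,b_2]\,\mathcal K(x(t))+[-L,L]$ almost everywhere. This includes all Filippov solutions for all admissible $b,d$. The inclusion is upper semicontinuous with compact convex values. Hence solutions exist, and uniform limits of approximate solutions, with errors in the argument of $\kappa$ tending to zero, are solutions [16, §7]. Since $v$ is bounded, solutions extend to all $t\ge0$.

Define

$$
\Delta_\lambda x=(\lambda^nx_1,\lambda^{n-1}x_2,\dots,\lambda x_n),\qquad
N(x)=\sum_{i=1}^n|x_i|^{n/(n+1-i)},\qquad r=N^{1/n}.
$$

A function $f$ has *degree* $m$ if $f(\Delta_\lambda x)=\lambda^mf(x)$ for all $\lambda>0$. Thus $N$ is convex of degree $n$, and $r$ has degree $1$. If $x(t)$ is driven by $v(t)$, then $\Delta_\lambda x(t/\lambda)$ is driven by $v(t/\lambda)$. The letters $c,C$ denote positive constants, independent of the initial state and of $b,d$, that may change from line to line.

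*2.2 Limits on overshoot and settling time*

Put

$$
P_x(t)=\sum_{i=1}^n\frac{x_it^{i-1}}{(i-1)!}+\frac{at^n}{n!},\qquad h(x)=\min_{t\ge0}P_x(t), \tag{2}
$$

$$
\mu(x)=\max\{0,-h(x)\},\qquad K=\{x:h(x)\ge0\}.
$$

The function $h$ is concave, hence locally Lipschitz, and has degree $n$. It satisfies $h(x)\le x_1\le N(x)$ and $h(x+sE)=h(x)+s$.

For any input signal $u$, the pair $b=b_1$, $d=-Lu/U$ is admissible and gives $|v|\le a$. We call it the *weakest actuator*.

**Lemma 2.1** (*Unavoidable overshoot*): Consider a motion from $x_0$.

(i) If $v\le a$, its overshoot is at least $\mu(x_0)$.

(ii) If $v\le a$, $P_{x_0}$ attains its minimum at $\tau>0$, and $x_1(\tau)\ge h(x_0)$, then $v=a$ almost everywhere on $[0,\tau]$.

(iii) If $v\ge a$ at almost all times when $h(x(t))<0$, then $\mu(x(t))$ is nonincreasing. In particular, the overshoot is at most $\mu(x_0)$, and the motion cannot leave $K$.

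A *plan* is a motion with $|v|\le a$ and $x_1\ge0$ that arrives at the origin in finite time and stays there. By Lemma 2.1(i), every plan lies in $K$. Let $T(x)$ be the infimum of the arrival times of plans from $x$.

**Lemma 2.2** (*Minimum time without overshoot*): For every $x\in K$, the infimum $T(x)$ is finite and attained. On $K$, the function $T$ is continuous, has degree $1$, and satisfies $c\,r\le T\le C\,r$.

All proofs are collected in the Appendix.

*2.3 Performance criteria*

Under the weakest actuator, every response has overshoot at least $\mu(x_0)$, and every response that settles without overshoot is a plan. Thus no controller can guarantee less overshoot than $\mu(x_0)$, or non-overshooting settling before $T(x_0)$. This remains true for controllers that have memory or are designed for one initial state.

We therefore ask for the following properties of all closed-loop solutions.

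- **(P1)** *Global finite-time stability:* for every $x_0$, $r(x(t))\le Cr(x_0)$ for all $t\ge0$, and $x(t)=0$ for $t\ge Cr(x_0)$.
- **(P2)** *Least overshoot:* for every $x_0$, $x_1(t)\ge-\mu(x_0)$ for all $t\ge0$.
- **(P3)** *Nearly least time:* for every $x_0\in K$, $x(t)=0$ for $t\ge(1+\varepsilon)T(x_0)$.

## 3 Robust least-overshoot sliding mode of order $n$

*3.1 Configuration*

By Lemma 2.1(iii), the choice $u=U$ outside $K$ gives (P2). The difficulty is convergence. Full braking eventually drives the state away from the origin, so a stabilizer that is repeatedly overridden by braking need not converge.

The first design brakes until the state enters an inner set that it never leaves. The second design brakes inside $K$ only in a thin boundary layer, and shows that almost no time is lost there.

*3.2 Design of the relay sliding mode*

For $x_1>0$, let $z=x_1^{1/n}$ and $y=\Delta_{1/z}x$, so that $y_1=1$. For $k>0$, define

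$$
\sigma_1=x_1,\qquad \sigma_{i+1}=\nabla\sigma_i\cdot Ax+\frac kz\,\sigma_i\quad(1\le i<n). \tag{3}
$$

The function $\sigma_i$ depends only on $x_1,\dots,x_i$. For $R>0$, put

$$
g_1=y_2-(n-1)R,\qquad g_i=y_{i+1}-(n-i)R\,(y_i+1)\quad(2\le i<n).
$$

Let $\Pi$ be the compact polytope given by $y_1=1$, all $y_i\ge-1$ and all $g_i\le0$. Set

$$
\Omega=\{x:\ x_1>0,\ y\in\Pi,\ \sigma_2\ge0,\dots,\sigma_n\ge0\}.
$$

**Theorem 3.1** (*Least-overshoot relay*): Consider (1) with $a>0$, and fix $R\ge n+2\bar a(1+2\,n!/a)$. For all sufficiently small $k>0$, depending only on $n,a,\bar a,R$, the feedback

$$
\kappa(x)=\begin{cases}-U,&x\in\Omega,\\ \ \ U,&x\notin\Omega\end{cases} \tag{4}
$$

has properties (P1) and (P2). In particular, it produces no overshoot from any state in $K$, and no controller guarantees this on a larger set.

**Remark 3.1** (*Parameters*): The conditions on $k$ are the polynomial inequalities (12) on $\Pi$. No parameter depends on $x_0$, so none needs updating after a jump of the reference.

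*3.3 Design of the smoothed, nearly time-optimal sliding mode*

**Theorem 3.2** (*Least overshoot and nearly least time*): Consider (1) with $a>0$. For every $\varepsilon>0$ there is a feedback $\kappa:\mathbb R^n\to[-U,U]$, of degree $0$ and of class $C^\infty$ outside the origin, with properties (P1), (P2) and (P3). It has the form

$$
\kappa=U\Big[\,1-\chi-\chi\tanh\Big(\rho\,\frac{\partial V}{\partial x_n}\Big)\Big], \tag{5}
$$

with $\kappa=U$ at the origin and wherever $\chi=0$. Here $\rho,\delta>0$ are constants, $V$ is the function of Lemma A.2, and $\chi:\mathbb R^n\setminus\{0\}\to[0,1]$ is smooth of degree $0$, with $\chi=0$ for $h\le\delta N$ and $\chi=1$ for $h\ge2\delta N$.

**Remark 3.2** (*Scope*): The function $V$ is obtained by smoothing the value of a convex variational problem, and $\delta$ is chosen by compactness. Thus (5) is not a closed-form law. For $x_0\notin K$, the only settling-time bound claimed is that in (P1).

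Neither $\varepsilon$ nor the prior choice of a side can be removed in general.

**Proposition 3.1** (*Sharpness*):

(i) No feedback $\kappa:\mathbb R^n\to[-U,U]$ that is continuous outside the origin has both (P2) and (P3) with $\varepsilon=0$.

(ii) If $n\ge3$, no feedback $\kappa:\mathbb R^n\to[-U,U]$ guarantees both $x_1(t)\ge-\mu(x_0)$ whenever $x_1(0)>0$, and $x_1(t)\le\mu(-x_0)$ whenever $x_1(0)<0$.

One stored bit suffices for both sides: take $u=s\,\kappa(sx)$ with $s=\operatorname{sign}x_1(0)$.

## 4 Analytical examples

**Example 4.1** (*Order two*): Here $h=x_1-\min\{x_2,0\}^2/(2a)$. For $k<1$, the set used in (4) is

$$
\Omega=\{x_1>0,\ -k\sqrt{x_1}\le x_2\le R\sqrt{x_1}\}.
$$

Take the bounds of [1, Section 4], namely $b=1$, $L=5$, $U=20$. For $x_0=(100,-60)$ we get $\mu(x_0)=20$. Every controller with this input bound overshoots by at least $20$ when $d=-5$. The laws (4) and (5) overshoot by at most $20$ for every admissible disturbance.

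**Example 4.2** (*Order three*): The sliding functions are

$$
\sigma_2=x_2+kx_1^{2/3},\qquad \sigma_3=x_3+\tfrac53kx_1^{-1/3}x_2+k^2x_1^{1/3}.
$$

For $n=2$, the classical time-optimal trajectories from $K$ do not overshoot. This fails for $n=3$. Let $b=1$, $L=0$, $U=6$, and

$$
x_1(t)=2(1-t)_+^3-(1.1-t)_+^3,\qquad x_0=(0.669,\,-2.37,\,5.4).
$$

This motion reaches the origin with a bang-bang input having one switch, so it is the unconstrained time-optimal motion. It overshoots, since $x_1(1)<0$. However,

$$
P_{x_0}(t)=0.669-2.37t+2.7t^2+t^3>0\qquad(t\ge0),
$$

because the quadratic part has negative discriminant. Hence $x_0\in K$, and (4) and (5) converge without overshoot.

## 5 Least-overshoot control for uncertain systems

*5.1 Tracking model*

Consider a plant $\xi^{(n)}=f+bu_p$ with $|u_p|\le U$ and $b_1\le b\le b_2$. Let the reference $\xi_d$ satisfy $|f-\xi_d^{(n)}|\le L$. Choose a side $s=\pm1$ and put

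$$
x_1=s(\xi-\xi_d),\qquad u=su_p,\qquad d=s(f-\xi_d^{(n)}).
$$

This gives (1), so the results apply to tracking. The functions $f,b$ may depend on time, on the state or on a random parameter, provided that the bounds hold along the trajectory.

*5.2 Control with imperfect state information*

For $\nu>0$, define the error set

$$
Z_\nu(x)=\Big\{w:\ |w_i|\le\nu^{n+1-i}+\sum_{j>i}\nu^{j-i}|x_j|,\quad 1\le i\le n\Big\}.
$$

The first term accounts for noise, and the sum accounts for holding or delaying a measurement.

**Theorem 5.1** (*Least overshoot under measurement errors*): Let $\kappa$ be the feedback of Theorem 3.1 or 3.2. There are constants $c_*,C>0$, independent of $\nu$, such that every solution of (1) with

$$
u(t)\in\overline{\operatorname{conv}}\ \kappa\big(x(t)-c_*\nu^nE+Z_\nu(x(t))\big)\quad\text{almost everywhere} \tag{6}
$$

satisfies (P2), and

$$
|x_i(t)|\le C\nu^{n+1-i}\qquad(1\le i\le n) \tag{7}
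$$

for $t\ge Cr(x_0)$. For the feedback of Theorem 3.2 and $x_0\in K$, (7) holds for $t\ge(1+2\varepsilon)T(x_0)$.

*5.3 Smoothed control and sampled output feedback*

**Theorem 5.2** (*Two implementations*): Let $\kappa$ and $c_*$ be as in Theorem 5.1.

(i) Let $\varphi$ be a smooth probability density supported in $[-1,1]^n$. The feedback

$$
\kappa_\nu(x)=\int\kappa(x-c_*\nu^nE+\Delta_\nu w)\,\varphi(w)\,dw
$$

is $C^\infty$ on all of $\mathbb R^n$, is bounded by $U$, and satisfies the conclusions of Theorem 5.1.

(ii) Suppose that only $x_1$ is measured, at the times $jt_s$, with error at most $\omega t_s^n$. Let $\hat x^j$ consist of the value and first $n-1$ derivatives, at $jt_s$, of the polynomial of degree less than $n$ through the last $n$ samples. Apply $u=U$ until time $(n-1)t_s$, and then

$$
u(t)=\kappa\big(\hat x^j-c_*(\gamma t_s)^nE\big),\qquad jt_s\le t<(j+1)t_s .
$$

If $\gamma$ is large enough, depending only on $n,\bar a,\omega$, then (P2) holds. Moreover, $|x_i(t)|\le Ct_s^{n+1-i}$ for $t\ge C(r(x_0)+t_s)$, with $C$ independent of $t_s$.

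**Remark 5.1** (*Role of the shift*): For a constant disturbance $d$, the unshifted law $u=-k_2\tanh(\rho(x_2+k_1x_1))$ in [1, Theorem 3.2] has its equilibrium at $x_1=\operatorname{artanh}(d/k_2)/(\rho k_1)$. This lies on the wrong side when $d<0$. The shift in (6) keeps the residual error on the permitted side whenever $x_0\in K$.

## 6 Conclusions

For a disturbed integrator chain with a fixed input bound and a given side of approach, one memoryless feedback attains the least worst-case overshoot from every state and converges in finite time. It can be smooth outside the origin and nearly time-optimal wherever overshoot is avoidable. The results are theoretical, and no flight tests are reported. Efficient computation of (5), and the optimal settling time outside $K$, are left open.

## Appendix

Taylor's formula gives two estimates used throughout. Every motion satisfies

$$
r(x(t))\le C\,(r(x_0)+t). \tag{8}
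$$

Also, there is $C_0$ such that, if $t>0$, $t\ge C_0r(x_0)$ and $a\le v\le\bar a$ on $[0,t]$, then

$$
\frac a2\le\frac{(n+1-i)!\;x_i(t)}{t^{n+1-i}}\le2\bar a\qquad(1\le i\le n). \tag{9}
$$

Indeed, the input contributes a number in $[a,\bar a]$ to this quotient, and the initial state contributes $O(r(x_0)/t)$.

To prove (P1), it suffices to show that every closed-loop solution *visits* the origin by time $Cr(x_0)$. To see this, suppose that $x(t')=0$ and $x\ne0$ on $(t',t'']$. Restarting just after $t'$ gives a visit to the origin before $t''$, a contradiction. So solutions stay at the origin, and (8) gives the remaining bound.

### Proof of Lemma 2.1

For fixed $s$, differentiation along a motion gives

$$
\frac{d}{dt}P_{x(t)}(s-t)=\frac{(s-t)^{n-1}}{(n-1)!}\,(v(t)-a). \tag{10}
$$

Hence

$$
x_1(s)=P_{x_0}(s)+\int_0^s\frac{(s-t)^{n-1}}{(n-1)!}(v(t)-a)\,dt,
$$

which proves (i) and (ii).

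If $v\ge a$ on $[t_0,t_1]$, then (10) gives $P_{x(t_1)}(s-t_1)\ge P_{x(t_0)}(s-t_0)\ge h(x(t_0))$ for all $s\ge t_1$. Thus, in case (iii), $h(x(t))$ is nondecreasing on every interval where it is negative. By continuity, $\mu(x(t))$ is nonincreasing. Finally, $x_1\ge h(x)\ge-\mu(x)$. ∎

### Proof of Lemma 2.2

*Bounds.* Scaling plans shows that $T$ has degree $1$. Integrating backwards from the arrival time gives $|x_i|\le aT(x)^{n+1-i}$, so $T\ge c\,r$.

Let $x\in K$ and $r(x)\le1$. Apply $v=a$ for time $C_0$. Then $x_1$ stays nonnegative, and by (9) the state reached lies in a fixed bounded subset of the positive orthant. Let $Q$ be the polynomial of degree less than $n$ whose derivatives at $0$ are the coordinates of this state. Then $Q\ge0$ on $[0,\infty)$.

Fix a smooth $\zeta\ge0$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Restart the clock and continue with $x_1(t)=Q(t)\zeta(t/S)$. For $S\ge1$, Leibniz's rule gives $|x_1^{(n)}|\le C/S$. A fixed large $S$ therefore yields a plan, and $T\le C\,r$.

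*Attainment and lower semicontinuity.* Plans with bounded arrival times have uniformly convergent subsequences, and their limits are plans. This proves both properties.

*Upper semicontinuity.* Let $x^j\to x$ in $K$, and let $x^*$ be an optimal plan from $x$, with input $v^*$. Let $\tau\in[0,T(x)]$ be the largest time such that $v^*=a$ almost everywhere on $[0,\tau]$. For $\eta>0$, put $v^\eta=a$ on $[0,\tau+\eta]$ and $v^\eta=v^*$ afterwards. Let $x^\eta$ be the resulting motion from $x$.

The difference $v^\eta-v^*$ is nonnegative, is supported in $[\tau,\tau+\eta]$, and is positive on a set of positive measure. Hence all components of $x^\eta(t)-x^*(t)$ are positive for $t\ge\tau+\eta$. In particular, $x^\eta(T(x)+\eta)$ lies in the open positive orthant, and its Euclidean norm is $O(\eta)$.

Now apply $v^\eta$ from $x^j$. On $[0,\tau+\eta]$ the first component is $P_{x^j}\ge0$. For large $j$, it is positive on $[\tau+\eta,T(x)+\eta]$, and the final state lies in the positive orthant, hence in $K$. Therefore

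$$
\limsup_jT(x^j)\le T(x)+\eta+C\,r\big(x^\eta(T(x)+\eta)\big).
$$

Let $\eta\to0$. ∎

### Proof of Theorem 3.1

**A. The faces $g_i=0$ are crossed inwards.** Put $y_{n+1}=v$ and $R_i=(n-i)R$. Since $\dot z=y_2/n$, every motion with $x_1>0$ satisfies

$$
z\dot y_i=y_{i+1}-\frac{n+1-i}{n}\,y_2y_i\qquad(2\le i\le n).
$$

We claim that, for $y\in\Pi$ with all $y_j\ge0$ and for $|v|\le\bar a$,

$$
g_i=0\quad\Longrightarrow\quad z\dot g_i<0. \tag{11}
$$

Note that $R>n$ and $R^2>n\bar a$.

Suppose $g_1=0$. If $n=2$, then $z\dot g_1\le\bar a-R^2/2<0$. If $n\ge3$, the inequality $g_2\le0$ gives

$$
z\dot g_1\le(n-2)R\big((n-1)R+1\big)-\frac{(n-1)^3}{n}R^2=(n-2)R-\frac{n-1}{n}R^2<0 .
$$

Suppose $g_i=0$ with $i\ge2$. Then $y_{i+1}\ge R_iy_i$ and $y_{i+1}\ge R_i$. Using also $y_2\le(n-1)R$, we get

$$
z\dot g_i\le y_{i+2}-R_iy_{i+1}+\frac1ny_2y_{i+1}\le(y_{i+2}-R_{i+1}y_{i+1})-\frac{RR_i}{n}.
$$

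The bracket is at most $R_{i+1}$ if $i\le n-2$, and at most $\bar a$ if $i=n-1$. This proves (11).

**B. Choice of $k$.** If $y\in\Pi$ has nonnegative components, then $h(y)=1$. By compactness there is $\eta\in(0,1)$ such that (11) and $h(y)\ge1/2$ hold on

$$
\Pi_\eta=\Pi\cap\{y:\ y_j\ge-\eta\text{ for all }j\}.
$$

A state satisfying (9) has $m\le y_i<2\bar a(1+2\,n!/a)<R$ for $i\ge2$, where $m>0$ depends only on $n,a,\bar a$.

By (3), $\sigma_i(x)=z^{n+1-i}\sigma_i(y)$. Both $\sigma_i(y)-y_i$ and $\dot\sigma_n-v$ are polynomials in $(y_2,\dots,y_n,k)$ that vanish at $k=0$. Take $k$ so small that

$$
|\sigma_i(y)-y_i|<\min\{\eta,m\},\qquad|\dot\sigma_n-v|<a/2\qquad\text{on }\Pi. \tag{12}
$$

Then every state satisfying (9) lies in $\Omega$. Also, $x\in\Omega$ implies $y\in\Pi_\eta$, so $h(x)\ge x_1/2\ge\delta N(x)$ for some fixed $\delta>0$. Consequently

$$
\kappa=U\quad\text{on the open set }\{h<\delta N\}. \tag{13}
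$$

Lemma 2.1(iii) now gives (P2).

**C. Reaching and invariance of $\Omega$.** Since $\Pi$ is compact, $\overline\Omega=\Omega\cup\{0\}$. Outside this set $v\ge a$. By (9), every solution reaches $\overline\Omega$ by time $C_0r(x_0)$.

Suppose $x(t_0)\in\Omega$. On a short interval after $t_0$ we have $x_1>0$, all $y_i>-1$, and $|\dot\sigma_n-v|<a/2$. By (11), all $g_i$ are negative there. At times in this interval when $\sigma_n<0$, the state is outside $\overline\Omega$, so $\dot\sigma_n>0$ almost everywhere. Hence $\sigma_n$ remains nonnegative. The equations

$$
\dot\sigma_i=-\frac kz\,\sigma_i+\sigma_{i+1}\qquad(i<n) \tag{14}
$$

then keep $\sigma_{n-1},\dots,\sigma_2$ nonnegative. Thus the solution stays in $\Omega$ until it visits the origin.

During this period, $g_i<0$ for all $t>t_0$. Otherwise (11) would make $g_i$ positive just before one of its zeros.

**D. Convergence.** Consider times after $t_0$ and before the first visit to the origin. On any open interval where $\sigma_n>0$, (14) makes all $\sigma_i$ positive. The state is then in the interior of $\Omega$, so $v\le-a$ and $\dot\sigma_n\le-a/2$. Since $\sigma_n\le Cr$ on $\Omega$, there is $t_1\le Cr(x_0)$ such that either the origin is visited by $t_1$, or $\sigma_n=0$ from $t_1$ on.

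In the second case, put $r_1=r(x(t_1))$ and

$$
\Lambda(t)=\int_{t_1}^t\frac{k}{z(s)}\,ds,\qquad q=e^{\Lambda}x_1 .
$$

By (14), $q^{(i-1)}=e^\Lambda\sigma_i$. So $q$ is a polynomial with $q^{(n-1)}=0$, and $0<q(t)\le C(r_1+t-t_1)^n$. Moreover,

$$
\frac d{dt}\big(ne^{-\Lambda/n}\big)=-kq^{-1/n}.
$$

Integration gives

$$
n\ge k\int_{t_1}^tq^{-1/n}\,ds\ge ck\,\ln\Big(1+\frac{t-t_1}{r_1}\Big).
$$

Therefore the origin is visited by time $t_1+Cr_1$. Together with (8), this proves (P1). ∎

### Proof of Theorem 3.2

The proof has three parts. Part A shows that a motion near $\partial K$ loses almost no time, whatever its input. Part B constructs a Lyapunov function that nearly matches $T$ away from $\partial K$ and is large near $\partial K$. Part C combines the two.

Fix $\beta\in(0,1/10]$ such that

$$
\Theta:=\frac{(1+\beta)^2}{1-2\beta}\le(1+\varepsilon)(1-\beta).
$$

Note that $1<\Theta<2$.

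**A. Motions near the boundary**

**Lemma A.1:** For all sufficiently small $\delta_1>0$ the following holds. If a motion satisfies $0\le h\le\delta_1N$ and $T\ge\beta$ on $[0,t_1]$, where $t_1\le2$ and $T(x_0)=1$, then

$$
t_1+T(x(t_1))\le1+\beta. \tag{15}
$$

*Proof.* Suppose not, and take counterexamples with $\delta_1\to0$. By the Arzelà–Ascoli theorem and Lemma 2.2, there is a limiting motion with $h=0$ and $x\ne0$ on $[0,t_1]$, such that

$$
T(x_0)=1,\qquad t_1+T(x(t_1))\ge1+\beta .
$$

In particular, $t_1>0$.

The function $x_1$ has finitely many zeros on $[0,t_1]$. Indeed, by Rolle's theorem, all components of $x$ would vanish at an accumulation point of zeros. So at almost every $t_0\in(0,t_1)$ we have $x_1(t_0)>0$ and $\dot x_n(t_0)=v(t_0)$.

At such a time, $P_{x(t_0)}$ has a zero $\tau>0$. The function $t\mapsto P_{x(t)}(t_0+\tau-t)$ is nonnegative near $t_0$ and vanishes at $t_0$. Its derivative there is zero, so (10) gives $v(t_0)=a$.

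Thus $P_{x(t_1)}(s)=P_{x_0}(t_1+s)$. Since $h(x(t_1))=0$, the polynomial $P_{x_0}$ attains its minimum $0$ at some time not less than $t_1$. By Lemma 2.1(ii), every plan from $x_0$ coincides with our motion on $[0,t_1]$. Hence $1=T(x_0)\ge t_1+T(x(t_1))$, a contradiction. ∎

**B. A Lyapunov function inside $K$**

Let $\mathcal S_\alpha=\{x\in K:\ T(x)=1,\ h(x)\ge\alpha N(x)\}$. These sets are compact. Fix $\delta_1$ as in Lemma A.1, small enough that $\mathcal S_{\delta_1}$ is nonempty. Write $\partial_n=\partial/\partial x_n$.

**Lemma A.2:** There are $\delta\in(0,\delta_1/2)$ and a positive $C^\infty$ function $V$ of degree $1$ on $D=\{h>\delta N/2\}$ such that

(a) $\nabla V\cdot Ax-a|\partial_nV|\le-(1-\beta)$ on $D$;

(b) $V\le(1+\beta)T$ where $h\ge\delta_1N$;

(c) $V\ge2T/\beta$ where $h=2\delta N$.

*Proof.* *Step 1: a convex value function.* On $K$, set $\ell=N^2/h$ where $h>0$, $\ell(0)=0$, and $\ell=+\infty$ elsewhere. The function $(p,q)\mapsto p^2/q$, extended in the same way to $p,q\ge0$, is convex, nondecreasing in $p$ and nonincreasing in $q$. Hence $\ell$ is convex. It has degree $n$, and $\ell\ge N$.

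Define

$$
\Psi(y)=\inf\int_0^1\frac{\ell(x(t))}{(1-t)^{n+1}}\,dt,
$$

where the infimum is over plans from $y$ that arrive by time $1$. Convex combinations of plans are plans. Therefore $\Psi$ is convex, and the open set $\mathcal O=\{h>0,\ T<1\}$ is convex.

We show that $\Psi$ is finite on $\mathcal O$. Let $y\in\mathcal O$, $T(y)<\theta<1$ and $\alpha=a/(3\,n!)$. Let $w$ be the plan with $w_1(t)=\alpha(\theta-t)_+^n$. For $t<\theta$ we have $w(t)=\Delta_{\theta-t}w^0$, where

$$
P_{w^0}(s)=\alpha\big[(1-s)^n+(3-(-1)^n)s^n\big]>0\qquad(s\ge0).
$$

So $h(w^0)>0$.

For small $\lambda>0$, the point $(y-\lambda w(0))/(1-\lambda)$ has a plan $\tilde x$ arriving by time $\theta$, by continuity of $T$. Then $x=(1-\lambda)\tilde x+\lambda w$ is a plan from $y$. For $t<\theta$ it satisfies

$$
h(x(t))\ge\lambda h(w^0)(\theta-t)^n,\qquad N(x(t))\le C(\theta-t)^n .
$$

Thus $\ell(x(t))$ is bounded and vanishes after $\theta$, so the cost is finite. Being finite and convex, $\Psi$ is continuous on $\mathcal O$.

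*Step 2: lower bounds and scaling.* Along any plan from $y\in\mathcal O$ we have $T(x(t))\ge T(y)-t$, so $N(x(t))\ge c(T(y)-t)_+^n$. Plans arriving by time $1$ lie in a fixed compact set, so they also satisfy $h(x(t))\le h(y)+Ct$. Therefore

$$
\Psi(y)\ge c\int_0^{T(y)}\frac{(T(y)-t)^n}{(1-t)^{n+1}}\,dt,\qquad
\Psi(y)\ge c\int_0^{T(y)}\frac{(T(y)-t)^{2n}}{h(y)+t}\,dt. \tag{16}
$$

Hence $\Psi>0$ on $\mathcal O$, and $\Psi(y)\to\infty$ as $T(y)\to1$. Also, $\Psi(y)\to\infty$ uniformly as $h(y)\to0$ with $T(y)$ fixed.

For $0<\lambda\le1$, the scaled plan $\Delta_\lambda x(t/\lambda)$ has cost $\lambda^{n+1}\int_0^1\ell(x(s))(1-\lambda s)^{-n-1}ds$. It follows that

$$
\Psi(\Delta_\lambda y)\le\lambda^{n+1}\Psi(y). \tag{17}
$$

*Step 3: subgradients.* Let $G=\operatorname{diag}(n,n-1,\dots,1)$. We claim that, for all $y\in\mathcal O$ and $p\in\partial\Psi(y)$,

$$
p\cdot Gy>0,\qquad p\cdot Ay-a|p_n|\le-p\cdot Gy. \tag{18}
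$$

By (17), $p\cdot(\Delta_\lambda y-y)\le(\lambda^{n+1}-1)\Psi(y)$. Letting $\lambda\uparrow1$ gives $p\cdot Gy\ge(n+1)\Psi(y)>0$.

For small $s>0$, choose a plan $x$ from $y$ with cost at most $\Psi(y)+s^2$. The rescaled tail $\Delta_{1/(1-s)}x(s+(1-s)t)$ is a plan from $y^s=\Delta_{1/(1-s)}x(s)$. Its cost equals the part of the original cost incurred on $[s,1]$. Hence

$$
p\cdot(y^s-y)\le\Psi(y^s)-\Psi(y)\le s^2 .
$$

Moreover, $y^s=y+s(Ay+Gy+B\bar v)+O(s^2)$, where $\bar v\in[-a,a]$ is the mean of $v$ over $[0,s]$. Dividing by $s$ and letting $s\to0$ proves (18).

*Step 4: an implicit horizon.* Choose $M$ larger than the maximum of $\Psi(\Delta_{1/(1+\beta)}x)$ over $x\in\mathcal S_{\delta_1}$. By (16), choose $\delta\in(0,\delta_1/2)$ so that $\Psi(\Delta_{\beta/2}x)>M$ whenever $T(x)=1$ and $h(x)=2\delta N(x)$.

For $h(x)>0$, the function $\theta\mapsto\Psi(\Delta_{1/\theta}x)$ decreases strictly from $\infty$ to $0$ on $(T(x),\infty)$, by (16) and (17). Let $W(x)$ be the point where it equals $M$. Then $W$ is continuous, has degree $1$, and satisfies (b) and (c) with strict inequalities.

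*Step 5: smoothing.* Choose $\eta>0$ so small that

$$
Y=\{\Delta_{1/\theta}x:\ x\in\mathcal S_{\delta/2},\ |\theta-W(x)|\le\eta\}
$$

is a compact subset of $\mathcal O$. Decrease $\eta$ so that changing $W$ by at most $\eta$ on $\mathcal S_{\delta/2}$ preserves (b) and (c) there.

Let $\Psi_j$ be mollifications of $\Psi$. On a convex neighborhood of $Y$ they are smooth and convex, and converge uniformly to $\Psi$. If $y^j\to y$ in $Y$, the gradients $\nabla\Psi_j(y^j)$ are bounded. Passing to the limit in the subgradient inequality shows that their limit points lie in $\partial\Psi(y)$. By (18) and compactness, for large $j$ and all $y\in Y$, the vector $p=\nabla\Psi_j(y)$ satisfies

$$
p\cdot Gy>0,\qquad p\cdot Ay-a|p_n|<-(1-\beta)\,p\cdot Gy. \tag{19}
$$

For large $j$ and all $x\in\mathcal S_{\delta/2}$, the quantity $\Psi_j(\Delta_{1/\theta}x)-M$ is also positive at $\theta=W(x)-\eta$ and negative at $\theta=W(x)+\eta$.

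Fix such a $j$. By (19) and scaling, for each $x\in D$ the equation $\Psi_j(\Delta_{1/\theta}x)=M$ has exactly one root $\theta=V(x)$ with $|\theta-W(x)|<\eta T(x)$. The function $V$ is positive, has degree $1$, and satisfies (b) and (c). By the implicit function theorem it is smooth. With $y=\Delta_{1/V}x$ and $p=\nabla\Psi_j(y)$, implicit differentiation gives

$$
\nabla V\cdot Ax=\frac{p\cdot Ay}{p\cdot Gy},\qquad\partial_nV=\frac{p_n}{p\cdot Gy}.
$$

Now (19) gives (a). ∎

**C. The closed loop**

On the Euclidean unit sphere, the sets $\{h\le\delta N\}$ and $\{h\ge2\delta N\}$ are closed and disjoint. Choose a smooth cutoff there and extend it with degree $0$ to obtain $\chi$. Define $\kappa$ by (5) with $\rho=b_1U/\beta$.

The support of $\chi$ in $\mathbb R^n\setminus\{0\}$ lies in $D$, so $\kappa$ is smooth outside the origin. It has degree $0$, is bounded by $U$, and satisfies (13). Lemma 2.1(iii) gives (P2) and the invariance of $K$.

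At nonzero states with $h\ge2\delta N$, put $q=|\partial_nV|$. Since $s(1-\tanh s)\le1$ for $s\ge0$,

$$
\dot V\le\nabla V\cdot Ax-b_1Uq\tanh(\rho q)+Lq
\le\nabla V\cdot Ax-aq+\frac{b_1U}{\rho}\le-(1-2\beta). \tag{20}
$$

We claim that a solution with $x_0\in K$ and $T(x_0)=1$ reaches $\{T\le\beta\}$ by time $\Theta$. Suppose instead that $T>\beta$ on $[0,\Theta]$. Let $t_1$ be the first time in this interval with $h\ge\delta_1N$, or $t_1=\Theta$ if there is none. Then (15) holds, trivially so if $t_1=0$. Hence $t_1<1$, so $h\ge\delta_1N$ at $t_1$. By (b),

$$
V(x(t_1))\le(1+\beta)(1+\beta-t_1)<2 .
$$

By (20), $V$ decreases as long as $h\ge2\delta N$. The solution cannot reach $h=2\delta N$ during $[t_1,\Theta]$, because (c) would give $V>2$ there. Therefore

$$
0<V(x(\Theta))\le(1+\beta)(1+\beta-t_1)-(1-2\beta)(\Theta-t_1)=-3\beta t_1\le0 .
$$

This contradiction proves the claim.

By scaling, from any $x\in K\setminus\{0\}$ the value of $T$ falls to $\beta T(x)$ within time $\Theta T(x)$. Repeating this and using continuity, a solution from $x_0\in K$ visits the origin by time

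$$
\frac{\Theta\,T(x_0)}{1-\beta}\le(1+\varepsilon)T(x_0).
$$

If $x_0\notin K$, then $v\ge a$ until $K$ is reached, which happens by time $C_0r(x_0)$ by (9). Estimate (8) and Lemma 2.2 now give (P1), and (P3) follows. ∎

### Proof of Proposition 3.1

In both parts, take a solution of $\dot x\in Ax+B(a/U)\mathcal K(x)$. It is a closed-loop solution for the weakest actuator.

(i) Start from $E\in K$. If (P2) and (P3) held with $\varepsilon=0$, the solution would be an optimal plan. It would be nonzero on $[0,T(E))$, so $v$ would be continuous there.

Since $\int_0^{T(E)}v\,dt=0$, the function $v$ has a zero in $(0,T(E))$. The zeros of $x_1$ in this interval are isolated, as in Lemma A.1. So there is an interval $[t_0,t_1]\subset(0,T(E))$ on which $|v|\le a/2$ and $x_1>0$.

By controllability, for small $s>0$ a uniformly small change of $v$ on this interval moves its endpoint from $x(t_1)$ to $x(t_1+s)$. Both constraints of a plan are preserved. Following the old plan from there saves time $s$, a contradiction.

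(ii) Since $n\ge3$, we can choose $x_0$ with

$$
P_{x_0}(t)=H(t-1)(t-3)+\frac{at^n}{n!}.
$$

For large $H$ we have $x_1(0)>0$ and $P_{x_0}(3/2)<0$, and $P_{x_0}$ has a minimizer $\tau>3/2$. The first guarantee and Lemma 2.1(ii) force $v=a$ on $[0,\tau]$. Thus $\bar x=x(3/2)$ has $\bar x_1<0$.

Every motion from $x_0$ with $|v|\le a$ has $x_1(4)\ge3H-a4^n/n!>0$. Applied to the input equal to $a$ before $3/2$ and $-a$ afterwards, this gives $P_{-\bar x}(5/2)<0$. So $P_{-\bar x}$ has a negative minimum, attained at a positive time. The second guarantee and Lemma 2.1(ii), applied to $-x(3/2+\cdot)$, force $v=-a$ just after $3/2$. This contradicts $v=a$ on $[0,\tau]$. ∎

### Proof of Theorem 5.1

The set $Z_\nu(x)$ does not depend on $x_1$, and $Z_{\lambda\nu}(\Delta_\lambda x)=\Delta_\lambda Z_\nu(x)$. It shrinks to $\{0\}$ as $\nu\to0$, uniformly for bounded $x$.

*Overshoot.* The compact set $\{r=1,\ h\le0\}$ lies in the open set in (13). By scaling, there is $\nu_0>0$ such that

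$$
\kappa=U\ \text{ on }\ y+Z_\nu(y)\qquad\text{whenever }h(y)\le0\text{ and }r(y)\ge\nu/\nu_0 .
$$

Choose $c_*>\max\{|h(y)|:r(y)\le1/\nu_0\}$. If $h(x)\le0$, then $y=x-c_*\nu^nE$ has $h(y)\le-c_*\nu^n$, and hence $r(y)>\nu/\nu_0$. So (6) forces $u=U$. Lemma 2.1(iii) gives (P2) and the invariance of $K$.

*Convergence.* We treat two cases together. In the first, $X=\mathbb R^n$ and $\vartheta=Cr$, with $C$ from (P1). In the second, $\kappa$ is (5), $X=K$ and $\vartheta=(1+\varepsilon)T$. In both cases $X$ is closed and invariant. The function $\vartheta$ is continuous on $X$, has degree $1$, is comparable to $r$, and bounds the settling time of the ideal closed loop.

Fix $\eta\in(0,1)$. We claim that there is $C_\eta$ such that solutions of (6) starting in $X$ satisfy

$$
\vartheta_0:=\vartheta(x_0)\ge C_\eta\nu\quad\Longrightarrow\quad\vartheta(x(\vartheta_0))\le\eta\vartheta_0. \tag{21}
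$$

Otherwise, scaling gives solutions with $\vartheta_0=1$, $\nu\to0$ and $\vartheta(x(1))>\eta$. A subsequence converges uniformly on $[0,1]$ to an ideal closed-loop solution with $\vartheta(x(0))=1$ and $x(1)\ne0$. This is impossible.

Iterating (21), the solution reaches $\{\vartheta\le C_\eta\nu\}$ by time $\vartheta(x_0)/(1-\eta)$. Any later excursion from this set starts at $\vartheta=C_\eta\nu$ and, by (21), lasts at most $C_\eta\nu$. So (8) gives $r\le C\nu$ from the first entry on, which is (7). In the second case, choose $\eta$ with $(1+\varepsilon)/(1-\eta)=1+2\varepsilon$. ∎

### Proof of Theorem 5.2

(i) The function $\kappa_\nu$ is the convolution of a bounded measurable function with a smooth kernel. It satisfies (6), because $\Delta_\nu[-1,1]^n\subset Z_\nu(x)$.

(ii) The last $n$ samples differ by at most $Ct_s^n$ from the Taylor polynomial of $x_1$ of degree $n-1$ at $jt_s$. Interpolation reproduces this polynomial. Rescaling the nodes to unit spacing therefore gives

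$$
|\hat x_i^j-x_i(jt_s)|\le Ct_s^{n+1-i},
$$

with $C$ depending only on $n,\bar a,\omega$. For $jt_s\le t<(j+1)t_s$, Taylor's formula at $t$ gives

$$
|x_i(jt_s)-x_i(t)|\le\sum_{l>i}t_s^{\,l-i}|x_l(t)|+\bar a\,t_s^{n+1-i}.
$$

If $\gamma\ge\max\{1,C+\bar a\}$, then $\hat x^j-x(t)\in Z_{\gamma t_s}(x(t))$. So (6) holds with $\nu=\gamma t_s$ from time $(n-1)t_s$ on. Before that time $u=U$, so $\mu(x(t))$ does not increase. Theorem 5.1 and (8) give the result. ∎
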